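\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Def}{Definition}[section]
\newtheorem{Notation}[Def]{Notation}
\newtheorem{As}[Def]{Assumption}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Test}[Def]{Hypothesis Test}
\newtheorem{Rm}[Def]{Remark}
\newtheorem{Int}[Def]{Interpretation}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\size}{size}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}

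\begin{document}
\title{The Resolution Limit of Uniqueness Tests for Fr\'echet Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a closed Riemannian manifold, distributions with several Fr\'echet means are dense, so no uniformly valid test can establish uniqueness. We ask how far apart two means must be before a sample can exclude them. We construct an upper confidence bound for the diameter of the mean set which is valid for every distribution at finite sample size. At a unique non-smeary mean it is of order at most $(\log n)/n$, far below the accuracy $n^{-1/2}$ with which the mean can be located. For continuous densities we show that this order is optimal exactly when the density does not vanish identically on the codimension one part of the cut locus. No test improves on the order $1/n$, which is attained on spheres of dimension at least two and on complex projective spaces. Under a non-degeneracy condition on the cut locus we find the sharp constant: above it our test is consistent, and below it no test has asymptotic power exceeding its size. On the circle the threshold is $\pi(\theta-1-\log\theta)^{-1}(\log n)/n$, where $\theta/(2\pi)$ is the density at the antipode of the mean.
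\end{abstract}

\section{Introduction}

Most inference for Fr\'echet means presupposes that the population mean is unique. \citet{E20} proposed to check this from data, taking non-uniqueness as the null hypothesis, and gave a bootstrap test whose size and power are analyzed for fixed distributions as $n\to\infty$. Such guarantees cannot hold uniformly. \citet{HL26} showed that on a closed manifold the distributions with several means are dense in total variation. By the argument of \citet{BS56}, the power of a test then never exceeds its worst-case size.

The means produced by a small perturbation are close to each other, however, and two means at a negligible distance do no harm. This suggests a quantitative question. Writing $E$ for the set of population means, \emph{what is the smallest $r$ for which the hypothesis $\diam E\ge r$ can be rejected from $n$ observations, by a test that keeps its level at every distribution?} We call this $r$ the resolution.

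To our knowledge, existing methods bound $\diam E$ only by enclosing $E$ in a set. \citet{BJ25} estimate $E$ in the Hausdorff metric, \citet{TK26} cover each minimizer separately, and \citet{M26} covers all of $E$, asymptotically and uniformly over classes with a Donsker property. At a regular distribution the latter set is asymptotically a Wald ellipsoid, which gives resolution $n^{-1/2}$. The lower bounds of \citet{HEH26} also concern the location of the mean. We show that the diameter is a much easier target than the location. If the mean is unique and non-smeary and the density is continuous and positive, the optimal resolution is as follows.
\begin{center}
\begin{tabular}{l|c}
cut locus of the mean, in dimension $p$ & optimal resolution\\ \hline
positive $(p-1)$-dimensional measure (circle, tori, $\R P^p$, $SO(3)$) & $\asymp(\log n)/n$\\
zero $(p-1)$-dimensional measure & $o((\log n)/n)$ and $\gtrsim 1/n$\\
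\quad in particular $S^p$ with $p\ge2$, and $\mathbb{C}P^m$ & $\asymp 1/n$
\end{tabular}
\end{center}
A single test, which uses no knowledge of the distribution, attains all these upper bounds. In the first row it also attains the exact constant under Assumption~\ref{as:spread}, which covers the circle, $\R P^p$ and $SO(3)$.

We briefly sketch the procedure. The first step confines the means to a confidence region of size $n^{-1/2}$. The second step examines each pair of points in this region. If both are means, their average loss cannot exceed the average loss over a cloud of points around their midpoint. At a non-smeary mean this inequality fails by a margin of order $\ell^2$, where $\ell$ is the distance of the pair. The variance of the loss contrast is only $O(\ell^3)$, so the failure becomes visible once $n\ell$ is large. The third step reports the largest distance of a pair that has not been refuted.

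The logarithm arises because an observation whose cut locus passes between the two points puts a concave kink into the sample Fr\'echet function. The region contains $n^{p/2+o(1)}$ essentially different pairs, and at some of them chance produces enough kinks to imitate two minima. For the lower bound we plant such a cluster of kinks at a random position. A fixed point argument then turns the approximate tie into an exact one.

Several of our tools are borrowed. The first step is a sample-splitting construction as in \citet{TK26}, and the second uses betting products as in \citet{WR24}. One-sided inference for semicontinuous functionals goes back to \citet{D88}. Hiding a bump at a random position is the usual route to lower bounds for scan statistics, see \citet{DW08}, and we use the truncated second moment method as in \citet{I97}. The effect of the codimension one part of the cut locus on the Hessian was described by \citet{HH15} on the circle and by \citet{HLW24} on compact manifolds.

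\section{Loss Contrasts on a Manifold}

\subsection{Preliminaries}

Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $p\ge1$ and diameter $R$. The loss $\rho(x,y)=d(x,y)^2/2$ is $R$-Lipschitz in each variable. It is semiconcave on $M\times M$, that is, in charts it becomes concave after subtracting a quadratic function \citep[Chapter 10]{V09}. For a probability measure $Q$ on $M$ put
\[
F_Q(x)=\int\rho(x,y)\,Q(dy),\qquad E(Q)=\operatorname*{argmin}_{x\in M}F_Q(x),\qquad D(Q)=\diam E(Q).
\]
Size will be controlled at all $Q$. Power is studied at a fixed distribution $P$, with $F=F_P$.

\begin{As}[Unique Non-Smeary Mean]\label{as:mean}
$E(P)=\{\mu\}$, and $F$ is $C^2$ near $\mu$ with positive definite Hessian $H$ at $\mu$.
\end{As}

\begin{As}[Density]\label{as:density}
$P$ has a continuous density $f$ with respect to the volume measure.
\end{As}

\begin{Notation}
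Points near $\mu$ are identified with their normal coordinates, so $\mu=0$, and $B(x,\ell)$ is a ball in these coordinates. We write $Pg=\int g\,dP$, and $P^n$ is the law of an i.i.d.\ sample $X_1,\dots,X_n$. Constants $c,C>0$ may change from line to line and never depend on $n$.
\end{Notation}

Let $S$ be the set of points joined to $\mu$ by exactly two minimizing geodesics, along neither of which they are conjugate to $\mu$. It is a smooth hypersurface, relatively open in $\Cut(\mu)$. The closed remainder $N=\Cut(\mu)\setminus S$ has Hausdorff measure $\cH^{p-1}(N)=0$; see \citet{BL97} and \citet[Section 2.3]{HLW24}. For $y\in S$ the inverse function theorem gives $\rho=\min(\rho_1,\rho_2)$ near $(\mu,y)$, with one smooth branch for each geodesic. Number the branches in a measurable way and define on $S$
\[
z(y)=\nabla_x(\rho_1-\rho_2)(\mu,y)\in\R^p,\qquad
\nu(dy)=\frac{f(y)\,\cH^{p-1}(dy)}{|\nabla_y(\rho_1-\rho_2)(\mu,y)|}.
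\]
The two geodesics have different velocities at both ends, so both gradients are non-zero. Also $|z|\le2R$. Thus $z$ is the jump of the gradient at a kink, and $\nu$ is the intensity of kinks. We abbreviate $\int_S\int_\R\cdots\,ds\,\nu(dy)$ by $\iint$.

\subsection{Stencils and the Rate Constant}

\begin{Def}
A \emph{cloud} is a probability measure $\zeta$ with mean zero on the closed unit ball of $\R^p$. For a unit vector $u$ let
\[
\sigma_{u,\zeta}=\tfrac12\delta_{u/2}+\tfrac12\delta_{-u/2}-\zeta .
\]
The \emph{stencils} $\lambda\sigma_{u,\zeta}$, with $\lambda\ge0$ and $\zeta$ a cloud, form a convex cone $\Sigma_u$. For a stencil $\sigma$ put
\begin{align*}
h^{x,\ell}_\sigma(y)&=\frac1\ell\int\rho(x+\ell w,y)\,\sigma(dw), & q(\sigma)&=\frac12\int w^THw\,\sigma(dw),\\
\psi_\sigma(y,s)&=\int(\langle z(y),w\rangle-s)_+\,\sigma(dw), & \Lambda(\sigma)&=q(\sigma)-\iint\big(e^{\psi_\sigma}-1-\psi_\sigma\big).
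\end{align*}
The \emph{rate constant} of $P$ is
\[
I=\inf_{|u|=1}\ \sup_{\sigma\in\Sigma_u}\Lambda(\sigma).
\]
\end{Def}

Stencils annihilate affine functions. Hence exchanging the two branches only reflects $s$, and for $\sigma=\lambda\sigma_{u,\zeta}$
\begin{equation}\label{eq:psi}
|\psi_\sigma|\le2\lambda|z|\,1_{\{|s|\le|z|\}},\qquad \int\psi_\sigma\,ds=\frac12\int\langle z,w\rangle^2\,\sigma(dw).
\end{equation}
If $\nu=0$, multiples of the midpoint stencil $\sigma_{u,\delta_0}$ show that $I=\infty$. Other explicit values are given in Section~\ref{sec:examples}. The next result identifies $\Lambda$ as a Chernoff exponent.

\begin{Prop}[Local Limit]\label{prop:local}
Under Assumptions \ref{as:mean} and \ref{as:density} we have $\int|z|^2d\nu<\infty$. If $x\to0$, $\ell\to0$ and $|x|^2/\ell\to0$, then for each fixed $\lambda\ge0$, uniformly over $\sigma=\lambda\sigma_{u,\zeta}$,
\[
\ell^{-1}P\big(1-\exp(-h^{x,\ell}_\sigma)\big)\to\Lambda(\sigma).
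\]
\end{Prop}

The proof is given in Appendix~\ref{app:cut}. By \eqref{eq:psi} and dominated convergence, $\Lambda(\lambda\sigma_{u,\zeta})$ is continuous in $(\lambda,u,\zeta)$, where clouds carry the weak topology.

\section{Hypothesis Test}

Fix $\alpha\in(0,1)$ and $n\ge2$. Let $\widetilde\mu$ be a measurably selected sample mean of the first $\lfloor n/2\rfloor$ observations. Let $\widehat F$ be the sample Fr\'echet function of the remaining $m$ observations, and
\[
\mathcal C_n=\Big\{x\in M:\ \widehat F(x)-\widehat F(\widetilde\mu)\le R\,d(x,\widetilde\mu)\sqrt{2\log(3/\alpha)/m}\Big\}.
\]

Fix a unit vector $u_0\in\R^p$. A \emph{candidate} is a pair $(\Theta,\ell)$, where $\Theta:\R^p\to T_xM$ is a linear isometry at some $x\in M$ and $\ell>0$, such that the endpoints $x_\pm=\exp_x(\pm\ell\Theta u_0/2)$ have distance $\ell$. For a cloud $\zeta$ let
\[
h_{\Theta,\ell,\zeta}(y)=\frac1\ell\int\rho\big(\exp_x(\ell\Theta w),y\big)\,\sigma_{u_0,\zeta}(dw).
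\]
The Lipschitz property gives $|h_{\Theta,\ell,\zeta}|\le3R/2$. Call a cloud \emph{rational} if it consists of finitely many atoms with rational coordinates and weights. Rational clouds are weakly dense. Enumerate as $(\lambda_k,\zeta_k)_{k\ge1}$ all pairs of a rational number in $(0,1/(3R)]$ and a rational cloud, and put
\[
W(\Theta,\ell)=\sum_{k\ge1}2^{-k}\prod_{i=1}^n\big(1+\lambda_kh_{\Theta,\ell,\zeta_k}(X_i)\big).
\]
A candidate is \emph{retained} if $x_+,x_-\in\mathcal C_n$ and $W(\Theta,\ell)\le3/\alpha$.

\begin{Test}\label{test}
Let $r>0$.
\begin{description}
\item[Hypotheses:] $H_0:\ \diam E\ge r$, \quad $H_1:\ \diam E<r$.
\item[Statistic:] $U_n=\sup\{\ell:\ (\Theta,\ell)\text{ is retained}\}$, with $\sup\emptyset=0$.
\item[Decision:] Reject if $U_n<r$.
\end{description}
\end{Test}

The statistic is measurable, because candidates with $\ell\ge r$ form a compact set and retention is a closed condition on the candidate, the data and $\widetilde\mu$.

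\begin{Theorem}[Finite Sample Size]\label{theo:size}
For every probability measure $Q$ on $M$ and every $n\ge2$,
\[
Q^n\big(U_n\ge D(Q)\big)\ge1-\alpha .
\]
In particular Test~\ref{test} has level $\alpha$. Moreover, $U_n\le D(Q)+o_Q(1)$ as $n\to\infty$.
\end{Theorem}

\begin{proof}
For the first claim we may assume $\ell=D(Q)>0$. Choose two means at distance $\ell$ and a candidate with these endpoints. Given $\widetilde\mu$, the variable $\rho(x_\pm,X)-\rho(\widetilde\mu,X)$ has non-positive expectation and modulus at most $R\,d(x_\pm,\widetilde\mu)$. By Hoeffding's inequality each endpoint lies outside $\mathcal C_n$ with probability at most $\alpha/3$. Both endpoints minimize $F_Q$, so $Qh_{\Theta,\ell,\zeta}\le0$ for all clouds. Hence $W\ge0$ has expectation at most one, and it exceeds $3/\alpha$ with probability at most $\alpha/3$.

The uniform law of large numbers gives $\sup_{\mathcal C_n}F_Q\to\min F_Q$ in probability. By compactness, $U_n\le\diam\mathcal C_n\le D(Q)+o_Q(1)$.
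\end{proof}

The logarithm in the resolution disappears under the following condition.

\begin{As}[Thin Cut Locus]\label{as:thin}
There is a measurable $\gamma:M\to[0,1]$ with $P(\gamma\le\eps)=O(\eps^2)$ such that, on the open ball of radius $\gamma(y)$ about $\mu$, the function $\rho(\cdot,y)$ is $C^2$ with Riemannian Hessian of norm at most $1/\gamma(y)$.
\end{As}

This holds on any $M$ if the support of $P$ avoids $\Cut(\mu)$. Examples with full support are given in Section~\ref{sec:examples}.

\begin{Theorem}[Resolution of the Test]\label{theo:power}
Let $P$ satisfy Assumption~\ref{as:mean}.
\begin{enumerate}[(i)]
\item We have $U_n=O_P((\log n)/n)$.
\item Under Assumption~\ref{as:density}, $I\in(0,\infty]$ and
\[
U_n\le\Big(\frac{p}{2I}+o_P(1)\Big)\frac{\log n}{n}.
\]
\item Under Assumption~\ref{as:thin}, $U_n=O_P(1/n)$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:power}.

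\begin{Rm}
The proofs of Theorems \ref{theo:size} and \ref{theo:power}(i) use only that $\rho$ is continuous and that $\rho(\cdot,y)$ is Lipschitz and semiconcave, uniformly in $y$. These two results therefore hold for every M-estimation problem on $M$ with such a loss, with $R$ denoting the Lipschitz constant.
\end{Rm}

\section{Lower Bounds for All Tests}

For a possibly randomized test $\phi:M^n\to[0,1]$ let
\[
\size(\phi,r)=\sup\{Q^n\phi:\ D(Q)\ge r\}.
\]
For the sharp constant we need the kinks to point in many directions.

\begin{As}[No Charged Hyperplane]\label{as:spread}
$\nu\{y:\langle z(y),v\rangle=0\}=0$ for every $v\in\R^p\setminus\{0\}$.
\end{As}

\begin{Theorem}[Resolution Limit]\label{theo:lower}
Let $P$ satisfy Assumptions \ref{as:mean} and \ref{as:density}.
\begin{enumerate}[(i)]
\item There are $C,r_0>0$ such that $P^n\phi\le e^{Cnr}\size(\phi,r)$ for all $n$, all tests $\phi$ and all $r\in(0,r_0]$.
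\item If $\nu\ne0$, there is $t>0$ such that every sequence of tests satisfies
\begin{equation}\label{eq:nopower}
P^n\phi_n\le\size\Big(\phi_n,\frac{t\log n}{n}\Big)+o(1).
\end{equation}
\item If $\nu\neq0$ and Assumption~\ref{as:spread} holds, then \eqref{eq:nopower} holds for every $0<t<p/(2I)$.
\end{enumerate}
\end{Theorem}

Part (ii) and Theorem~\ref{theo:power}(ii) imply $I<\infty$ when $\nu\ne0$. Together the theorems give our main result.

\begin{Cor}[Sharp Threshold]\label{cor:sharp}
Under Assumptions \ref{as:mean}, \ref{as:density} and \ref{as:spread}, with $\nu\ne0$, the number $t_*=p/(2I)$ is finite and positive. Consider the null hypothesis $\diam E\ge t(\log n)/n$. If $t>t_*$, the power of Test~\ref{test} at $P$ tends to one. If $t<t_*$, every sequence of level $\alpha$ tests has power at most $\alpha+o(1)$ at $P$.
\end{Cor}

Assumptions \ref{as:mean} and \ref{as:density} are in force for the rest of this section.

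\subsection{Creating Exact Ties}

Choose a closed ball $B_0\subset\{f>0\}$ disjoint from $\Cut(\mu)$. The constant function and the coordinates of $\log_\mu y$ are linearly independent in $L^2(P|_{B_0})$. So there is a bounded $\xi:M\to\R^p$, vanishing outside $B_0$, with $P\xi=0$ and $P[\xi(\log_\mu y)^T]=\Id$. The map $T(x)=P[\xi\,\rho(x,\cdot)]$ is Lipschitz on $M$ and smooth near $0$, with Jacobian $T'(0)=-\Id$.

\begin{Lem}[Balancing]\label{lem:balance}
Let $\eps>0$ and $a\in\R^p$ be sufficiently small. Let $Q'$ be a probability measure with $\|Q'-P\|_{TV}\le\eps$ and $Q'\ge P/2$ on $B_0$. Then there is $b\in\R^p$ with $|b|\le C(|a|+\eps)$ such that $Q=Q'+\langle b,\xi\rangle P$ is a probability measure with
\[
E(Q)\subset B(a,C\eps)\qquad\text{and}\qquad a\in\conv E(Q).
\]
\end{Lem}

\begin{proof}
For small $v$ let $b(v)=-(T'(v)^T)^{-1}\nabla F(v)$. This is continuous and $O(|v|)$. The function $G_v=F+\langle b(v),T\rangle$ has a critical point at $v$. It is uniformly strongly convex on a fixed ball about $0$ and tends to $F$ uniformly on $M$ as $v\to0$. Hence $G_v(x)-G_v(v)\ge c\,d(x,v)^2$ on $M$.

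For small $v$, the measure $Q_v=Q'+\langle b(v),\xi\rangle P$ is a probability measure. The difference $F_{Q_v}-G_v=F_{Q'}-F$ is $C\eps$-Lipschitz, so $E(Q_v)\subset\overline B(v,C_1\eps)$ for some constant $C_1$. The correspondence $v\mapsto a+v-\conv E(Q_v)$ therefore maps $\overline B(a,C_1\eps)$ to non-empty compact convex subsets of this ball, and its graph is closed. By Kakutani's theorem it has a fixed point $v$. Take $Q=Q_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}(i)]
Like \citet{HL26}, we start by adding an atom. Let $y_0$ be a point farthest from $\mu$. By the first variation formula, at least two minimizing geodesics join it to $\mu$. They give distinct supergradients $k_1,k_2$ of $\rho(\cdot,y_0)$ at $0$, so
\[
\rho(x,y_0)\le\rho(0,y_0)+\min(\langle k_1,x\rangle,\langle k_2,x\rangle)+C|x|^2 .
\]
Apply Lemma~\ref{lem:balance} to $Q'=(1-\eps)P+\eps\delta_{y_0}$ and $a=0$. Then $Q\ge(1-C\eps)P$, and $F_Q=G+\eps\rho(\cdot,y_0)$, where $G=(1-\eps)F+\langle b,T\rangle$ is convex with bounded Hessian on a fixed ball about $0$. Averaging over $x=\pm s(k_1-k_2)$ gives $\min F_Q\le F_Q(0)+Cs^2-c\eps s$. With $s$ a small multiple of $\eps$ this yields
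\[
\min F_Q\le F_Q(0)-c\eps^2 .
\]
On the other hand, $E(Q)$ carries a probability measure $\zeta$ with mean $0$, and all its points lie within $CD(Q)$ of $0$. Jensen's inequality for $G$ gives
\[
\min F_Q=\int F_Q\,d\zeta\ge F_Q(0)-C\eps D(Q).
\]
Thus $D(Q)\ge c\eps$. Take $\eps=r/c$ and use $Q^n\phi\ge(1-C\eps)^nP^n\phi$.
\end{proof}

\subsection{Planting Kinks}

\begin{Def}
A \emph{planting} is a measurable function $g:S\times\R\to(0,\infty)$ with $\log g$ bounded, which equals $1$ outside $S_0\times[-s_0,s_0]$ for some compact $S_0\subset S\cap\{f>0\}$ and some $s_0$. Put
\[
\Ent(g)=\iint(g\log g-g+1),\qquad \Phi_g(w)=\frac12w^THw-\iint(\langle z,w\rangle-s)_+(g-1).
\]
For $\beta\in(0,1)$ let $\cZ_\beta$ be the weakly compact set of clouds whose support has diameter at most $\beta$. We call $g$ \emph{$\beta$-splitting} if there is a unit vector $u$ with $\int\Phi_g\,d\sigma_{u,\zeta}<0$ for all $\zeta\in\cZ_\beta$.
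\end{Def}

Up to an affine term, $\Phi_g$ is the magnified Fr\'echet function after the intensity of kinks has been multiplied by $g$. For every stencil,
\begin{equation}\label{eq:Phi}
\int\Phi_g\,d\sigma=q(\sigma)-\iint\psi_\sigma(g-1).
\end{equation}
The next two results are proved in Appendix~\ref{app:lower}.

\begin{Prop}[Hidden Splitting]\label{prop:plant}
Let $g$ be a $\beta$-splitting planting and let $V\subset\R^p$ be a subspace of dimension $k\ge1$. Suppose that the projection of $z$ to $V$ is bounded away from zero on $S_0$, and that $\nu\{y\in S_0:\langle z,v\rangle=0\}=0$ for all $v\in V\setminus\{0\}$. Then \eqref{eq:nopower} holds for all $0<t<\beta k/(2\Ent(g))$.
\end{Prop}

\begin{Prop}[Duality]\label{prop:dual}
Under Assumption~\ref{as:spread}, for all $I'\in(I,\infty)$ and $\beta\in(0,1)$ there is a $\beta$-splitting planting with $\Ent(g)<I'$.
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{theo:lower}(ii) and (iii)]
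If $\nu\ne0$, choose a unit vector $u$ and a compact $S_0\subset S\cap\{f>0\}$ with $\nu(S_0)>0$ on which $|\langle z,u\rangle|\ge c$. Let $g=1+\kappa1_{S_0\times[-2R,2R]}$. By \eqref{eq:psi} and \eqref{eq:Phi},
\[
8\int\Phi_g\,d\sigma_{u,\delta_0}=u^THu-\kappa\int_{S_0}\langle z,u\rangle^2d\nu ,
\]
which is negative for large $\kappa$. Since $\Phi_g$ is continuous, $g$ is then $\beta$-splitting for small $\beta$. Proposition~\ref{prop:plant} with $V=\R u$ gives (ii).

For (iii), apply Proposition~\ref{prop:plant} with $V=\R^p$ to the planting of Proposition~\ref{prop:dual}, and let $\beta\uparrow1$ and $I'\downarrow I$.
\end{proof}

\begin{Rm}
The null distributions used for (ii) and (iii) have densities between two constant multiples of $f$. Excluding atoms or unbounded densities from the null hypothesis therefore does not improve the resolution.
\end{Rm}

\section{Application to Standard Data Spaces}\label{sec:examples}

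\subsection{Circles, Axes and Rotations}

With rotational symmetry, $I$ is given by a maximization over one variable.

\begin{Prop}[Isotropic Case]\label{prop:iso}
Under Assumptions \ref{as:mean} and \ref{as:density}, suppose that $H=c_H\Id$ and that the symmetrized image of $\nu$ under $z$ is non-zero and $O(p)$-invariant. Then Assumption~\ref{as:spread} holds. With $Z=|\langle z,u\rangle|$ for any unit vector $u$,
\begin{equation}\label{eq:iso}
I=\max_{\kappa\ge0}\Big\{\kappa c_H-\int Z\big(e^{\kappa Z}-1-\kappa Z\big)\,d\nu\Big\}.
\end{equation}
\end{Prop}

\begin{proof}
The first claim holds by invariance, since $z\neq0$. Take $\zeta=\frac12(\delta_{\beta u/2}+\delta_{-\beta u/2})$ and $\sigma=\frac{4\kappa}{1-\beta}\sigma_{u,\zeta}$. As $\beta\uparrow1$, we have $q(\sigma)\to\kappa c_H$ and $\psi_\sigma\uparrow\kappa Z1_{\{|s|<Z/2\}}$. This proves ``$\ge$'' in \eqref{eq:iso}.

The maximizer $\kappa$ satisfies $c_H=\int Z^2(e^{\kappa Z}-1)\,d\nu$. Let $g=\exp(\kappa Z1_{\{|s|<Z/2\}})$. The integrals defining $\Phi_g$ and $\Ent(g)$ converge, and $\Ent(g)$ equals the maximum in \eqref{eq:iso}. The Hessian of $\Phi_g$ is bounded below by
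\[
B=c_H\Id-\int zz^T(e^{\kappa Z}-1)\,d\nu ,
\]
with equality on the open segment from $-u/2$ to $u/2$. By symmetry and the choice of $\kappa$, we have $Bu=0$. For a unit vector $v\perp u$ and $Z'=|\langle z,v\rangle|$, exchanging $u$ and $v$ gives
\[
v^TBv=\frac12\int(Z^2-Z'^2)(e^{\kappa Z}-e^{\kappa Z'})\,d\nu\ge0 .
\]
So $\Phi_g$ is convex, and it is affine on the segment. By Jensen's inequality $\int\Phi_g\,d\sigma\le0$ for all $\sigma\in\Sigma_u$. Young's inequality $e^\psi-1-\psi\ge\psi(g-1)-(g\log g-g+1)$ and \eqref{eq:Phi} now give $\Lambda(\sigma)\le\int\Phi_g\,d\sigma+\Ent(g)\le\Ent(g)$.
\end{proof}

On the unit circle, $S$ is the antipode of $\mu$. Write $\theta/(2\pi)$ for the density there. Then $|z|=2\pi$, $\nu(S)=\theta/(4\pi^2)$ and $H=1-\theta$. For $0<\theta<1$ the maximum in \eqref{eq:iso} is attained at $e^{2\pi\kappa}=1/\theta$, and Corollary~\ref{cor:sharp} holds with
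\begin{equation}\label{eq:circle}
t_*=\frac{\pi}{\theta-1-\log\theta}.
\end{equation}

On $\R P^p$ with curvature one, $S=\R P^{p-1}$ and $\nu=\pi^{-1}f\,\cH^{p-1}$. The vector $z(y)$ has length $\pi$ and points along the geodesic to $y$. Hence Assumption~\ref{as:spread} holds for every continuous density. Formula \eqref{eq:iso} applies if $f$ depends only on the distance to $\mu$ and is positive on $S$. Up to scale, the case $p=3$ is the rotation group $SO(3)$.

\begin{Int}
On the circle the threshold depends only on the antipodal density. It does not involve the variance, which determines only the constant factor in the size of the region to be searched. As $\theta\uparrow1$, the boundary at which \citet{HH15} found smeariness, $t_*$ diverges like $2\pi(1-\theta)^{-2}$.
\end{Int}

\subsection{Spheres and Planar Shapes}

On the unit sphere the Hessian of $\rho(\cdot,y)$ at distance $d$ from $y$ has eigenvalues $1$ and $d\cot d$. On $\mathbb CP^m$ with diameter $\pi/2$, which is Kendall's space of planar shapes, the eigenvalues are among $1$, $d\cot d$ and $2d\cot2d$. In both cases the Hessian bound in Assumption~\ref{as:thin} holds with $\gamma(y)=c\,d(y,\Cut(\mu))$. For $p\ge2$ the cut locus is a closed submanifold of codimension at least two, so every bounded density satisfies $P(\gamma\le\eps)=O(\eps^2)$.

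Under Assumptions \ref{as:mean} and \ref{as:density}, Test~\ref{test} is thus consistent whenever $nr\to\infty$. If $nr\to0$, no level $\alpha$ test has asymptotic power above $\alpha$.

\subsection{Tori}

On a torus with positive density the optimal order is $(\log n)/n$, by Theorems \ref{theo:power} and \ref{theo:lower}(ii). This example also shows that Assumption~\ref{as:spread} cannot be dropped from Corollary~\ref{cor:sharp}. Let $M=(S^1)^p$ with $p\ge2$, let all marginals have the same $\theta\in(0,1)$, and let $t_1$ be the value in \eqref{eq:circle}. Mean sets are products, so applying the circular bound at level $\alpha/p$ in each coordinate achieves the constant $\sqrt p\,t_1$. However, $\Lambda(\sigma)$ is the sum of the circular functionals of the marginals of $\sigma$. If $u$ is the first coordinate vector, all terms but the first are non-positive. Hence $p/(2I)\ge pt_1$.

\begin{Rm}
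Three matters are not settled here.
\begin{enumerate}
\item If $\nu\ne0$ and Assumption~\ref{as:spread} fails, we determine the optimal order but not the constant.
\item If $\nu=0$ and Assumption~\ref{as:thin} fails, we only place the resolution between order $1/n$ and $o((\log n)/n)$.
\item We give no efficient algorithm for $U_n$. Truncating the series for $W$ preserves Theorem~\ref{theo:size}, and the midpoint cloud $\delta_0$ alone suffices for Theorem~\ref{theo:power}(i) and (iii).
\end{enumerate}
\end{Rm}

\appendix

\section{Auxiliary Results on the Cut Locus}\label{app:cut}

\subsection{An Oscillation Bound}

For small $x$ and $\ell$, let $\omega_{x,\ell}(y)$ be the essential oscillation of the coordinate gradient of $\rho(\cdot,y)$ on $B(x,2\ell)$. It is uniformly bounded. After subtracting a linear function, $\rho(\cdot,y)$ is $\omega_{x,\ell}(y)$-Lipschitz on this ball. Hence
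\begin{equation}\label{eq:homega}
|h^{x,\ell}_{\sigma_{u,\zeta}}|\le2\omega_{x,\ell}.
\end{equation}
Let $N_\eps$ be the closed $\eps$-neighborhood of $N$. Part (b) below shows that conjugate points and points with more than two geodesics do not contribute in the limit.

\begin{Lem}\label{lem:osc}
\begin{enumerate}[(a)]
\item Under Assumption~\ref{as:mean}, $P\omega_{x,\ell}\le C\ell$ for all small $x$ and $\ell$.
\item We have $\displaystyle\lim_{\eps\to0}\ \limsup_{x,\ell\to0}\ \ell^{-1}\int_{N_\eps}\omega_{x,\ell}\,d\mathrm{vol}=0$.
\end{enumerate}
\end{Lem}

\begin{proof}
Choose $c_0$ so large that $v_y=c_0|\cdot|^2/2-\rho(\cdot,y)$ has distributional Hessian at least $\Id$ near $0$, for all $y$. The gradient of a convex function on $B(x,2\ell)$ is bounded by $C\ell^{-p-1}$ times its $L^1$ norm on $B(x,4\ell)$ \citep[Section 6.3]{EG92}. Subtract a suitable affine function from $v_y$ and apply the Poincar\'e inequality twice. Since a positive semidefinite matrix is controlled by its trace, we obtain
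\begin{equation}\label{eq:osc}
\omega_{x,\ell}(y)\le C\ell^{1-p}\,\Delta v_y\big(B(x,4\ell)\big).
\end{equation}
Here $\Delta$ is the coordinate Laplacian, and the oscillation of the quadratic term has been absorbed using $\Delta v_y\ge p$. The $P$-average of $\Delta v_y$ is $pc_0-\Delta F$, which is bounded. This proves (a).

For (b), let $y$ range over a relatively compact part of a chart. By joint semiconcavity, $\partial_x\rho$ and $\partial_y\rho$ have locally bounded variation in $(x,y)$. Where $\rho$ is differentiable, the geodesic flow on $T^*M$ at time $-1$ maps $(y,\partial_y\rho)$ to $(x,-\partial_x\rho)$. So $\partial_x\rho=\Psi(y,\partial_y\rho)$ almost everywhere, with $\Psi$ Lipschitz. Applying the chain rule to mollifications of $\partial_y\rho$ and passing to the limit gives the inequalities of measures
\begin{equation}\label{eq:transfer}
|D_x\partial_x\rho|\le C|D_x\partial_y\rho|=C|D_y\partial_x\rho|\le C^2\big(|D_y\partial_y\rho|+dx\,dy\big).
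\end{equation}
Put $m_x=pc_0\,dy-\Delta_y\rho(x,\cdot)$. For large $c_0$ these measures are positive, and the right side of \eqref{eq:transfer} is at most $C\,m_x(dy)\,dx$. Integrating \eqref{eq:osc} over a compact set $K$ in the chart gives
\[
\int_K\omega_{x,\ell}\,dy\le C\ell^{1-p}\int_{B(x,4\ell)}m_{x'}(K)\,dx' .
\]
As $x'\to0$, we have $m_{x'}\to m_0$ vaguely, so $\limsup m_{x'}(K)\le m_0(K)$. The derivative of a function of bounded variation does not charge $\cH^{p-1}$-null sets \citep[Lemma 3.76]{AFP00}. Hence $m_0(N)=0$. Cover $M$ by finitely many compact coordinate balls, intersect them with $N_\eps$, and let $\eps\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

For a compact $S_0\subset S$, consider the tube formed by short normal geodesics through the points of $S_0$. A point $y$ of the tube has as coordinates its foot point $\bar y\in S_0$ and $s'=(\rho_2-\rho_1)(0,y)$. Put $z=z(\bar y)$ and $s=(s'-\langle z,x\rangle)/\ell$. By continuity of $f$, uniformly for bounded $s$ as $x,\ell\to0$,
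\begin{equation}\label{eq:tube}
P(dy)=\ell\,\big(\nu(d\bar y)+o(1)\cH^{p-1}(d\bar y)\big)\,ds .
\end{equation}
For $|w|\le1$, Taylor's formula and $|x|^2=o(\ell)$ give
\begin{align*}
(\rho_1-\rho_2)(x+\ell w,y)&=-s'+\langle z,x+\ell w\rangle+O\big((|x|+\ell)^2+(|x|+\ell)|s'|\big)\\
&=\ell\big(\langle z,w\rangle-s+o(1+|s|)\big).
\end{align*}
Recall that $\rho=\rho_1-(\rho_1-\rho_2)_+$, and note that a smooth branch contributes $O(\ell)$ to $h=h^{x,\ell}_\sigma$. Uniformly on the tube and in $(u,\zeta)$ we therefore have
\begin{equation}\label{eq:hpsi}
h(y)=-\psi_\sigma(\bar y,s)+o(1),\qquad\text{and}\qquad h(y)=O(\ell)\ \text{ if }|s|>2R+1 .
\end{equation}

For $\sigma=\sigma_{u,\delta_0}$, equations \eqref{eq:psi}, \eqref{eq:tube} and \eqref{eq:hpsi} yield $\frac18\int_{S_0}\langle z,u\rangle^2d\nu\le\liminf\ell^{-1}P|h|$. By \eqref{eq:homega} and Lemma~\ref{lem:osc}(a) this is bounded independently of $S_0$. Hence $\int|z|^2d\nu<\infty$.

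Let $G(v)=e^v-1-v$, so that $P(1-e^{-h})=Ph-PG(-h)$. Since $F$ is $C^2$, we have $Ph=\ell(q(\sigma)+o(1))$. Now take $S_0=\{y\in\Cut(\mu):d(y,N)\ge\eps/2\}$. By \eqref{eq:tube} and \eqref{eq:hpsi} its tube contributes $\int_{S_0}\int G(\psi_\sigma)\,ds\,d\nu+o(1)$ to $\ell^{-1}PG(-h)$.

Points outside both the tube and $N_\eps$ are bounded away from $\Cut(\mu)$. There $h=O(\ell)$, so they contribute $O(\ell)$. On $N_\eps$ we have $0\le G(-h)\le C\omega_{x,\ell}$, and Lemma~\ref{lem:osc}(b) applies because $f$ is bounded. Finally, the integral of $G(\psi_\sigma)$ over $(S\setminus S_0)\times\R$ is at most $C\int_{S\setminus S_0}|z|^2d\nu$. Letting $\eps\to0$ finishes the proof. \qed

\section{Proof of Theorem~\ref{theo:power}}\label{app:power}

\subsection{Localization}

Assumption~\ref{as:mean} gives $F(x)-F(\mu)\asymp d(x,\mu)^2$ on $M$. Let $\mathcal E(x)=(\widehat F-F)(x)-(\widehat F-F)(\mu)$. The maximal inequality for Lipschitz classes gives
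\[
\mathbb E\sup_{d(x,\mu)\le\delta}|\mathcal E(x)|\le C\delta n^{-1/2},
\]
see \citet[Example 19.7 and Corollary 19.35]{vdV98}. Fix $\eps>0$. By Markov's inequality, the probability that $|\mathcal E(x)|>\eps d(x,\mu)^2$ somewhere on the shell $2^{j-1}K<\sqrt n\,d(x,\mu)\le2^jK$ is at most $C2^{-j}/(\eps K)$. Summing over $j\ge1$ shows that $|\mathcal E(x)|\le\eps d(x,\mu)^2+O_P(1/n)$ uniformly in $x$.

The same bound for the first half of the sample gives $d(\widetilde\mu,\mu)=O_P(n^{-1/2})$. Hence every $x\in\mathcal C_n$ satisfies $c\,d(x,\mu)^2\le Cn^{-1/2}d(x,\mu)+O_P(1/n)$, and $\sup_{x\in\mathcal C_n}d(x,\mu)=O_P(n^{-1/2})$. It therefore suffices to treat, for each fixed $K$, the candidates whose base point $x$ and length $\ell$ satisfy
\begin{equation}\label{eq:window}
|x|\le Kn^{-1/2},\qquad \ell\le Kn^{-1/2}.
\end{equation}
Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we have for every $k$, with $h=h_{\Theta,\ell,\zeta_k}$,
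\begin{equation}\label{eq:logW}
\log W(\Theta,\ell)\ge-k\log2+\lambda_k\sum_ih(X_i)-\lambda_k^2\sum_ih(X_i)^2 .
\end{equation}

\subsection{Parts (i) and (ii)}

Let $r_n=t(\log n)/n$ with $t>0$, and consider $(x,\ell)$ satisfying \eqref{eq:window} and $\ell\ge r_n$. In this range $|x|^2/\ell\to0$. For $O\in O(p)$ write $h^{x,\ell,O}_\zeta$ for $h^{x,\ell}_\sigma$, where $\sigma$ is the image of $\sigma_{u_0,\zeta}$ under $O$.

\emph{Step 1: finitely many stencils.} We find $I'>0$ and a finite set of pairs $(\lambda,\zeta)$, with $\lambda>0$ and $\zeta$ rational, with the following property. To every $O$ one can assign a pair such that, for all large $n$ and uniformly in $(x,\ell,O)$,
\begin{equation}\label{eq:chernoff}
P\exp\big(-\lambda h^{x,\ell,O}_\zeta\big)\le1-I'\ell .
\end{equation}
For (i) take $\zeta=\delta_0$. Then $Ph\ge c\ell$, while $Ph^2\le C\ell$ by \eqref{eq:homega} and Lemma~\ref{lem:osc}(a). A small $\lambda$ gives \eqref{eq:chernoff} for some $I'>0$. Under Assumption~\ref{as:density}, this and Proposition~\ref{prop:local} also show $I>0$.

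For (ii) take any $I'\in(0,I)$. By the definition of $I$ and the continuity of $\Lambda$, each $O$ has a compact neighborhood on which one pair $(\lambda,\zeta)$, with $\zeta$ rational, gives $\Lambda>I'$. Compactness of $O(p)$ and Proposition~\ref{prop:local} yield \eqref{eq:chernoff}.

Both claims follow once we show that, for $t>p/(2I')$, the probability of retaining a candidate in the above range tends to zero.

\emph{Step 2: a net.} Choose $\eps>0$ with $t(I'-\eps)>p/2$, and let $\eta=1/\log n$. Take the scales $\ell=r_n(1+\eta)^j$ in the range. For each take an $\eta\ell$-net of the ball $|x|\le Kn^{-1/2}$ and an $\eta$-net of $O(p)$. This gives at most $n^{p/2+o(1)}$ triples $(x,\ell,O)$. For one triple, with its pair $(\lambda,\zeta)$ and $h=h^{x,\ell,O}_\zeta$, Markov's inequality gives
\[
P^n\Big(\lambda\sum_ih(X_i)\le\eps n\ell\Big)\le e^{-(I'-\eps)n\ell}\le n^{-t(I'-\eps)} .
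\]
Since $Pe^{\omega_{x,\ell}}\le1+C\ell$, the same bound holds for the event $\sum_i\omega_{x,\ell}(X_i)\ge C_1n\ell$ if $C_1$ is large. So with probability tending to one, all triples satisfy
\begin{equation}\label{eq:good}
\sum_ih(X_i)\ge cn\ell,\qquad\sum_i\omega_{x,\ell}(X_i)\le C_1n\ell .
\end{equation}

\emph{Step 3: all candidates.} Let $(\Theta,\ell')$ be a candidate in the range, with base point $x'$. The Christoffel symbols are $O(n^{-1/2})$ in the region concerned, and the coordinate matrix of $\Theta$ is within $O(1/n)$ of $O(p)$. Hence there is a triple in the net with $\ell'/\ell=1+O(\eta)$ and
\[
\exp_{x'}(\ell'\Theta w)=x+\ell Ow+\ell L(w)+O(\ell^2n^{-1/2})\qquad\text{for }|w|\le1,
\]
where $L$ is affine and $O(\eta)$ on the unit ball. Subtract a linear function from $\rho(\cdot,y)$ as in \eqref{eq:homega}. Since stencils annihilate affine functions of $w$,
\[
|h_{\Theta,\ell',\zeta}-h|\le C\eta\,\omega_{x,\ell}+C\ell n^{-1/2}.
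\]
On the event \eqref{eq:good}, for large $n$, we get $\sum_ih_{\Theta,\ell',\zeta}(X_i)\ge cn\ell$ and $\sum_ih_{\Theta,\ell',\zeta}(X_i)^2\le Cn\ell$. Use \eqref{eq:logW} with $\zeta_k=\zeta$ and a fixed small rational $\lambda_k$. Only finitely many indices $k$ are needed, so $\log W\ge c\log n-C$ for all candidates in the range. None of them is retained. \qed

\subsection{Part (iii)}

Let $h=h_{\Theta,\ell,\delta_0}$, and let $u$ be the coordinate unit vector in the direction of $\Theta u_0$. If $\gamma(y)>0$, let $H_y$ be the Hessian of $\rho(\cdot,y)$ at $\mu$.

Suppose that the geodesic of the candidate lies within distance $\eps$ of $\mu$. For $\gamma(y)>\eps$, the number $8h(y)/\ell$ is a weighted average of second derivatives of $\rho(\cdot,y)$ along this geodesic. So, uniformly over such candidates,
\[
|8h(y)/\ell|\le1/\gamma(y),\qquad|8h(y)/\ell-u^TH_yu|\le\eta_\eps(y),
\]
where $\eta_\eps\le2/\gamma$ and $\eta_\eps\to0$ pointwise as $\eps\to0$. Assumption~\ref{as:thin} implies $P(1/\gamma)<\infty$, so $P[\eta_\eps;\gamma>\eps]\to0$. For $\gamma(y)\le\eps$ we use $|h|\le R$. Taking $x=\mu$ and $\eps=\ell\to0$ in $Ph/\ell$ shows $\int H_y\,P(dy)=H$.

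Now take $\eps=2Kn^{-1/2}$. The number of observations with $\gamma(X_i)\le\eps$ is $O_P(1)$. The law of large numbers and Markov's inequality give, uniformly over \eqref{eq:window},
\[
\sum_ih(X_i)\ge(c-o_P(1))n\ell-O_P(1),\qquad\sum_ih(X_i)^2\le(C+o_P(1))n\ell+O_P(1).
\]
By \eqref{eq:logW} with $\zeta_k=\delta_0$ and a fixed small $\lambda_k$, we get $\log W\ge(c-o_P(1))n\ell-O_P(1)$. Hence the retained candidates satisfy $n\ell=O_P(1)$ uniformly. \qed

\section{Auxiliary Results for the Lower Bound}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:plant}}

Choose $t'$ and $\kappa$ with $t<\beta t'$ and $t'\Ent(g)<\kappa<k/2$. Put $\ell=t'(\log n)/n$ and $\eps_n=n^{-1/2}/\log n$. For $a\in V$ with $|a|\le\eps_n$, use the tube coordinates over $S_0$ from Appendix~\ref{app:cut}, with $x=a$. Define
\[
g_a(y)=g\Big(\bar y,\frac{s'-\langle z(\bar y),a\rangle}{\ell}\Big)
\]
on the tube and $g_a=1$ elsewhere. For large $n$ we have $g_a=1$ on $B_0$. All estimates below are uniform in $a$.

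By \eqref{eq:tube}, $c_a=Pg_a=1+\ell\iint(g-1)+o(\ell)$, and the probability measure $Q'_a=g_aP/c_a$ satisfies $\|Q_a'-P\|_{TV}=O(\ell)$. Lemma~\ref{lem:balance} gives $Q_a=Q'_a+\langle b_a,\xi\rangle P$ with $|b_a|=O(\eps_n)$ and $a\in\conv E(Q_a)$.

\emph{Step 1: $Q_a$ belongs to the null hypothesis.} Let $u$ be the direction in which $g$ splits, $\sigma=\sigma_{u,\zeta}$ and $h=h^{a,\ell}_\sigma$. We have $h=O(\ell)$ on $B_0$. By \eqref{eq:Phi}, \eqref{eq:tube} and \eqref{eq:hpsi}, uniformly in $\zeta$,
\[
\frac1{\ell^2}\int F_{Q_a}(a+\ell w)\,\sigma(dw)=\frac{Ph+P[(g_a-1)h]}{c_a\ell}+O(|b_a|)=\int\Phi_g\,d\sigma+o(1).
\]
By compactness of $\cZ_\beta$, this is negative for all $\zeta\in\cZ_\beta$ once $n$ is large.

Suppose that $E(Q_a)$ had coordinate diameter at most $\beta\ell$. Since $a\in\conv E(Q_a)$, the set $(E(Q_a)-a)/\ell$ would carry a cloud $\zeta\in\cZ_\beta$. This cloud sits on minimizers, so the left side above would be non-negative, a contradiction. Hence $D(Q_a)\ge(\beta-o(1))\ell\ge t(\log n)/n$ for large $n$.

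\emph{Step 2: the balancing is invisible.} The $\chi^2$-divergence of $Q_a$ from $Q'_a$ is $O(|b_a|^2)=o(1/n)$. So $\|Q_a^n-(Q'_a)^n\|_{TV}\to0$.

\emph{Step 3: the planting is invisible.} Let $L_a=\prod_ig_a(X_i)/c_a$, where each factor is normalized by $c_a$. Under $(Q'_a)^n$, equation \eqref{eq:tube} shows that $\log L_a$ has expectation $(t'\Ent(g)+o(1))\log n$ and variance $O(\log n)$. Put $\widetilde L_a=L_a1_{\{L_a\le n^\kappa\}}$. By Chebyshev's inequality $P^n\widetilde L_a\to1$.

Let $a,a'$ be independent and uniform on the ball of radius $\eps_n$ in $V$, and let $\widetilde L=\mathbb E_a\widetilde L_a$. We bound $P^n\widetilde L^2=\mathbb E_{a,a'}P^n[\widetilde L_a\widetilde L_{a'}]$. Pairs with $|a-a'|\le\ell\log n$ have probability at most $n^{-k/2+o(1)}$. Since $P^n[\widetilde L_a\widetilde L_{a'}]\le n^\kappa$, they contribute $o(1)$.

For the other pairs put
\[
\chi=\nu\{y\in S_0:\ |\langle z(y),a-a'\rangle|\le2s_0\ell\}.
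\]
Since $f$ is bounded below on $S_0$, equation \eqref{eq:tube} gives $P(g_a\ne1,\,g_{a'}\ne1)\le C\ell\chi$. Therefore
\[
P^n[L_aL_{a'}]=\Big(1+\frac{\mathrm{Cov}_P(g_a,g_{a'})}{c_ac_{a'}}\Big)^n\le(1+C\ell\chi+C\ell^2)^n\le(1+o(1))\,n^{C\chi}.
\]
For these pairs $\chi$ is at most the supremum of $\nu\{y\in S_0:|\langle z,v\rangle|\le2s_0/\log n\}$ over unit vectors $v\in V$. This supremum tends to zero, since otherwise a limit point $v$ would violate the hypothesis on $V$. Hence $n^{C\chi}\le1+\chi\,n^{o(1)}$.

The projection of $z$ to $V$ is bounded away from zero, so $\langle z,a\rangle$ has a density bounded by $C/\eps_n$. By Fubini's theorem $\mathbb E\chi\le C\ell/\eps_n=n^{-1/2+o(1)}$. Altogether $P^n\widetilde L^2\le1+o(1)$, and so $\widetilde L\to1$ in $L^2(P^n)$.

Combining the three steps,
\[
P^n\phi_n\le P^n[\widetilde L\phi_n]+o(1)\le\sup_a(Q'_a)^n\phi_n+o(1)\le\size\Big(\phi_n,\frac{t\log n}n\Big)+o(1).
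\]
This is \eqref{eq:nopower}. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

Choose $u$ with $I_u=\sup_{\Sigma_u}\Lambda<I'$. Let $\mathcal K$ be the compact convex set of clouds with $\int\langle w,u\rangle^2d\zeta\le\beta^2/4$. It contains $\cZ_\beta$, since a distribution on an interval of length $\beta$ has variance at most $\beta^2/4$. The matrix $A=H+\int zz^Td\nu$ is positive definite. With $q_A(\sigma)=\frac12\int w^TAw\,d\sigma$, equation \eqref{eq:psi} gives
\[
\Lambda(\sigma)=q_A(\sigma)-\iint(e^{\psi_\sigma}-1).
\]
Fix $\zeta\in\mathcal K$ and write $\sigma=\sigma_{u,\zeta}$ and $\psi=\psi_\sigma$. The function $j(\lambda)=\Lambda(\lambda\sigma)$ is smooth and concave on $[0,\infty)$, with
\[
j'(\lambda)=q(\sigma)-\iint\psi(e^{\lambda\psi}-1)=q_A(\sigma)-\iint\psi e^{\lambda\psi}.
\]

\emph{Step 1: $j'$ takes a negative value.} Suppose not. Letting $\lambda\to\infty$ shows that $\psi\le0$ almost everywhere and that $q_A(\sigma)\ge0$. Let $\tau=\sigma_{u,\delta_0}$. Then $\psi_\tau\ge0$, with strict inequality exactly for $|s|<|\langle z,u\rangle|/2$. For every $\kappa>0$, dominated convergence gives
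\[
I_u\ge\liminf_{\lambda\to\infty}\Lambda(\lambda\sigma+\kappa\tau)\ge\frac\kappa8u^TAu-\iint_{\{\psi=0\}}(e^{\kappa\psi_\tau}-1).
\]
Since $I_u$ is finite, the set $\{\psi=0,\ \psi_\tau>0\}$ has positive measure.

Number the branches so that $\langle z,u\rangle\ge0$. On the interval $|s|<\langle z,u\rangle/2$ the function
\[
\psi(y,s)=\frac{\langle z,u\rangle}4-\frac s2-\int(\langle z,w\rangle-s)_+\,\zeta(dw)
\]
is concave in $s$. So for all $y$ in a set of positive $\nu$-measure it vanishes on a non-empty open interval $J_y$. For such $y$, the slab $\{w:\langle z,w\rangle\in J_y\}$ misses $\supp\zeta$. The part $\Gamma_y$ of $\supp\zeta$ above the slab satisfies
\[
\zeta(\Gamma_y)=\frac12,\qquad\Big\langle z(y),\int_{\Gamma_y}w\,d\zeta-\frac u4\Big\rangle=0 .
\]
Each $\Gamma_y$ is open and closed in $\supp\zeta$, and a compact metric space has only countably many such subsets. By Assumption~\ref{as:spread}, one of them must satisfy $\zeta(\Gamma)=1/2$ and $\int_\Gamma w\,d\zeta=u/4$.

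Thus $\zeta=\frac12(\zeta_++\zeta_-)$ for probability measures $\zeta_\pm$ with means $\pm u/2$, and
\[
0\le q_A(\sigma)=-\frac14\sum_\pm\int(w\mp u/2)^TA(w\mp u/2)\,\zeta_\pm(dw).
\]
This forces $\zeta_\pm=\delta_{\pm u/2}$, which contradicts $\zeta\in\mathcal K$.

\emph{Step 2: a planting for one cloud.} Let $\lambda_0=\inf\{\lambda\ge0:j'(\lambda)<0\}$, so that $\lambda_0j'(\lambda_0)=0$. For $\lambda>\lambda_0$ and $g=e^{\lambda\psi}$ we have
\[
q(\sigma)-\iint\psi(g-1)=j'(\lambda)<0,\qquad\Ent(g)=j(\lambda)-\lambda j'(\lambda).
\]
As $\lambda\downarrow\lambda_0$, the entropy tends to $j(\lambda_0)\le I_u$. Fix $\lambda$ for which it is below $I'$. Now replace $g$ by $1$ for $y$ outside a large compact subset of $S\cap\{f>0\}$. This does not increase the entropy and preserves the strict inequality. By \eqref{eq:Phi} we obtain a planting with $\Ent(g)<I'$ and $\int\Phi_g\,d\sigma_{u,\zeta}<0$.

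\emph{Step 3: one planting for all clouds.} The plantings with entropy below $I'$ form a convex set $\mathcal G$. The map $(g,\zeta)\mapsto\int\Phi_g\,d\sigma_{u,\zeta}$ is affine in each argument and continuous in $\zeta$ on the compact convex set $\mathcal K$. The minimax theorem of \citet{F53} gives
\[
\inf_{g\in\mathcal G}\max_{\zeta\in\mathcal K}\int\Phi_g\,d\sigma_{u,\zeta}=\max_{\zeta\in\mathcal K}\inf_{g\in\mathcal G}\int\Phi_g\,d\sigma_{u,\zeta}.
\]
The maximum on the right is attained by upper semicontinuity, so it is negative by Step 2. Hence some $g\in\mathcal G$ is $\beta$-splitting. \qed

\end{document}
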